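# The Reliability of Collision Resolution in Multi-player Bandits with Multiple Pulls and No Collision Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anonymous players that cannot observe collisions can still separate onto distinct arms by pulling several arms at a time. We study how reliably $M$ players that start together can do so on $K$ Bernoulli arms. We prove that every protocol fails after $t$ steps with probability at least $\exp(-O(K/(M^{1/t}-1)))/(eK)$. When the means are bounded away from zero and the load $M/K$ is bounded away from one, the exponent $K/(M^{1/t}-1)$ is tight, provided that time is counted from the end of a start-up period. We find the length of this period up to an additive constant; it is at most $\log^*M+O(1)$. For arms with a common mean $\mu$ bounded away from zero, any load up to one, and $t$ at least a large multiple of $\log K$, the optimal exponent is of order $t\min\{K/\log M,\ (K-M+1)\log\frac1{1-\mu}\}$. The main tool is an entropy argument for covering one group of players by another. It also shows that peeling with fixed random subsets fails with probability at least $\exp(-O(K/\log M))$, whatever their distribution.

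## 1. Introduction

In a multi-player multi-armed bandit (MMAB), $M$ players share $K$ arms, and players that pull the same arm receive nothing. In the *no-sensing* setting, a player cannot tell such a collision from an unavailable arm. The players have no identities, so they must break their symmetry before they can exploit distinct arms.

Nisioti et al. proposed to let players pull several arms at once during exploration. In their collision resolution (CR) mechanism, a player pulls a fixed random subset until some arm pays, and then keeps that arm. Their aim is a failure probability that is exponentially small in the number of players. Their analysis bounds by $e^{-\eta\alpha^2M}$ the probability that the *fraction* of unresolved players deviates from its limit by $\alpha$. The constant $\eta$ shrinks exponentially with the number of steps, and the bound is uninformative for $\alpha$ of order $1/M$. Yet a single pair of players that exploit the same arm causes linear regret.

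This leads to the following question: *over all protocols, how small can the probability be that a collision survives $t$ steps?* We give three answers.

1. **Below full load.** Suppose that the means are bounded away from zero and the load is a constant below one. Then every protocol is likely to fail during the first $\log^*M-O(1)$ steps. After $r$ further steps, the optimal failure probability is $\exp(-\Theta(M/(M^{1/r}-1)))$, up to a bounded shift in $r$. In particular, reaching $e^{-M}$ takes $\Theta(\log M)$ steps (Theorems 4.1 and 4.2).
2. **With fixed subsets.** No distribution of subsets and no number of iterations takes the CR mechanism below $\exp(-O(K/\log M))$ (Theorem 4.3).
3. **Up to full load.** For a common mean bounded away from zero and one, and after $O(\log K)$ steps, the optimal exponent per step is of order $\min\{K/\log M,\ K-M+1\}$ (Theorem 5.1). With collision sensing it is of order $K/\log M$. Thus $K-M+1=\Omega(K/\log M)$ is exactly the condition under which the lack of sensing costs only a constant factor.

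The main difficulty is the lower bound. A protocol may correlate its pulls arbitrarily across arms and steps, so the graph of pulls need not be sparse or tree-like, and density evolution does not apply. Instead, we build a chain of shrinking groups in which each group collides with all the later ones for one step. Because the players are anonymous, the cost of building this chain is a sum of mutual informations that satisfy a contracting recursion.

## 2. Related Work

Players in MMABs are usually separated by musical chairs (Rosenski et al., 2016), which also works without sensing (Lugosi and Mehrabian, 2018). Our protocol for high loads uses two established devices: signalling through collisions (Boursier and Perchet, 2019) and virtual arms obtained by time division (Huang et al., 2022). Zhang et al. (2026) study error exponents of anonymous symmetry breaking, including in single-pull bandits, and leave open how they depend on the number of users. Corollary 5.2 answers this for a fixed set of arms, one of which is always available.

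The CR mechanism is a peeling process, as in coded random access (Luby et al., 1998; Liva, 2011) and invertible Bloom lookup tables, or IBLTs (Goodrich and Mitzenmacher, 2011). The stacked IBLT of Fleischhacker et al. (2023) lists $n$ keys with failure probability $\delta$ using $O(n+\log\frac1\delta\log\log\frac1\delta)$ cells. Their lower bound concerns the classical table, whereas ours allows any placement of the keys. Sketches with an additional decoding mechanism (Belazzougui et al., 2024) are outside its scope.

The observation that one transmission probability serves only one scale of contention goes back to lower bounds for radio networks (Alon et al., 1991). For waking up at most $n$ stations, $\Omega(\log n\log\frac1\delta)$ steps are necessary when transmissions are independent with prescribed probabilities (Farach-Colton et al., 2006). Newport (2014) proves this for all protocols when $\delta=1/n$. Kapralov et al. (2017) prove a related bound for samplers, whose logarithmic factors disappear when $\log\frac1\delta$ is of order $n$. These results do not describe the trade-off between reliability and the number of parallel steps.

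Running times of order $\log^*M$ are familiar from parallel hashing and load balancing (Matias and Vishkin, 1991; Lenzen and Wattenhofer, 2011). Our treatment of the start-up period combines their tower recursion with the counting argument for membership filters (Carter et al., 1978). Reducing contention in stages goes back to Komlós and Greenberg (1985). Building a coupling from conditional copies and bounding its relative entropy is a method from extremal combinatorics (Szegedy, 2014). To our knowledge, the nested coupling used here and the resulting exponent are new.

## 3. Bandit model

There are $K$ arms and $M$ players, with $2\le M\le K$. Arm $k$ is available at step $\tau$ with probability $\mu_k$, independently of everything else. We call a pair $(\tau,k)$ a *slot*, and write $S=\sum_k\mu_k$.

All players start at step 1. At each step, a player pulls a subset of the arms, possibly empty. For each pulled arm, it observes 1 if the arm is available and nobody else pulled it, and 0 otherwise. After $t$ steps, it commits to one arm for exploitation. A player is *unresolved* if another player commits to the same arm.

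A protocol is a distribution $\nu$ on the finite set of deterministic strategies. Each player independently draws a strategy from $\nu$, which we call its *seed*. The protocol may depend on all parameters, including $M$, $t$ and the means. For an integer $1\le s\le M/2$, define

$$P_s(t)=\min_\nu\ \mathbb P(\text{at least } s \text{ players are unresolved}),\qquad E_s(t)=-\ln P_s(t).$$

Thus $P_1(t)$ is the optimal probability that any collision remains. Shared randomness does not change $P_s(t)$, since its best value can be fixed in advance. Since players can idle, $E_s(t)$ is nondecreasing in $t$.

We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1, and set

$$N=\frac Ms,\qquad \Phi(r)=\frac{K}{N^{1/r}-1},\qquad t_0=\max\{0,\ \log^*N-\log^*(K/M)\}.$$

The symbols $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the parameter $\beta\in(0,1)$ when a statement has one, and are absolute otherwise.

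## 4. The reliability of collision resolution

A player that has seen only zeros follows a schedule fixed by its seed. Suppose that $n$ such players remain and that each pulls about $K/n$ random arms. A given player is then blocked with probability about $e^{-K/n}$, and a fraction $1/R$ of them is blocked with probability about $e^{-K/R}$. To clear $M$ players in $t$ steps, a protocol needs $R\approx M^{1/t}$, which suggests the exponent $K/M^{1/t}$. Our first theorem shows that neither coding nor signalling does better.

**Theorem 4.1.** *For all means, all $2\le M\le K$, all $1\le s\le M/2$ and all $t\ge1$,*

$$E_s(t)\le\frac{168\,S}{N^{1/t}-1}+s\ln\frac{eK}{s}.$$

*Proof (Sketch).* We take groups whose sizes shrink by a factor $R$ of order $N^{1/t}$, and couple their seeds so that group $\tau$ covers the pulls of all later groups at step $\tau$. The cost $I_\tau$ of coupling group $\tau$ satisfies $RI_{\tau+1}\le I_\tau+H_\tau$, where $H_\tau$ is the entropy of the set of available arms pulled by that group. A slot contributes appreciably to $H_\tau$ at only one scale of group sizes. Rescaling all groups together therefore makes $\sum_\tau H_\tau=O(S)$. The full proof is in Appendix B.1. □

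Algorithm 1 gives the matching upper bound on the failure probability. It is a multi-pull form of musical chairs, which sends no messages and uses no shared randomness. Each pass through the outer loop is a *stage*, and $n$ is the intended bound on the number of players without an arm.

**Algorithm 1** Staged CR, for one player, with integer parameter $r\ge1$

1. Set $F=\beta(K-M)$, $J=\lceil\log_2(2N)\rceil$, $b=\max\{1,\lfloor r/J\rfloor\}$, $R^*=\max\{2,N^{1/r}\}$ and $n=M$.
2. While $n>s/2$:
   - Set $z=F/(8n)$ and $R=\min\{R^*,\max\{2,e^{z-1}\}\}$.
   - For $b+\lfloor2/z\rfloor$ steps: if holding an arm, pull only that arm. Otherwise, pull each arm independently with probability $1/(2n)$, and hold one of the arms that return 1, if there is any.
   - Replace $n$ by $n/R$.
3. Commit to the held arm, or to arm 1 if there is none.

**Theorem 4.2.** *Assume that $M\le(1-\beta)K$ and $\mu_k\ge\beta$ for all $k$. For all $1\le s\le M/2$ and $t\ge1$:*

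*(a) If $t\le t_0-6$, then $P_s(t)\ge1/2$.*

*(b) If $t>t_0-6$, then $E_s(t)\le C\,\Phi(t-t_0+7)$.*

*(c) If $t>t_0+C$, then $E_s(t)\ge c\,\Phi(t-t_0-C)$.*

*(d) If in addition $K\ge CM\ln M$, no shift in time is needed for $s=1$:*
$$\frac{cK}{M^{1/t}-1}\le E_1(t)\le\frac{CK}{M^{1/t}-1}.$$

*Proof (Sketch).* If $K/x$ players have seen only zeros, then $K/2^{O(x)}$ of them typically remain in that state one step later. Iterating gives (a), and applying Theorem 4.1 to the remaining players gives (b). For (c) and (d), a stage with ratio $R$ and length $b$ fails with probability $e^{-\Omega(bK/R)}$. The full proofs are in Appendices B.2 and C.1. □

For example, take a constant load below one, a fixed integer $r\ge2$ and large $M$. Failure probability $\exp(-M^{1-1/r})$ then takes $\log^*M+r\pm O(1)$ steps, and failure probability $e^{-M}$ takes $\Theta(\log M)$ steps. The choice $s=\alpha M$ corresponds to the regime of Nisioti et al. There the optimal exponent is linear in $M$, and it eventually grows linearly in $t$.

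### 4.1. Fixed subsets

Algorithm 1 draws a new subset at every step. The next result shows that fixed subsets cannot match it. We allow the CR mechanism to draw its subset from any distribution, including one that treats the arms unequally.

**Theorem 4.3.** *For every distribution of subsets and all means, the CR mechanism leaves at least two players without any reward forever with probability at least $\exp(-14K/\lfloor\log_2M\rfloor)$. Conversely, if $K\ge CM$ and all means are positive, some distribution eventually resolves all players except with probability $\exp(-cK/\ln M)$.*

The proof is in Appendix C.2. The second half is essentially the stacking construction of Fleischhacker et al. (2023), and we include it to show that the first half is tight.

## 5. Collision resolution up to full load

Near full load there is a second obstacle. An unavailable arm looks like an occupied one, so bad luck can imitate additional players. If it imitates $K-M+1$ of them, there appear to be more players than arms. The next theorem shows that, after $O(\log K)$ steps, these two obstacles determine the exponent.

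**Theorem 5.1.** *Assume that all arms have mean $\mu\ge\beta$, and let $\lambda=\ln\frac1{1-\mu}\in(0,\infty]$. For all $2\le M\le K$ and $t\ge C\ln K$,*

$$c\,t\,\Gamma\le E_1(t)\le C\,t\,\Gamma,\qquad\text{where}\quad\Gamma=\min\Big\{\frac K{\ln M},\ (K-M+1)\lambda\Big\}.$$

*Proof (Sketch).* For the converse, we run the protocol with $K+1$ players and hide a random set of them behind unavailable slots. For achievability, the players take distinct tickets from a larger set and elect a leader. The leader discards unused tickets until at most $K$ remain, and sends each player an arm. Only the discarding phase depends on the number of spare arms. The full proofs are in Appendices B.3 and C.3. □

The game in which players also observe collisions on the arms they pull is equivalent to the case $\mu=1$, because a lone player can simulate its reward with a private coin. For $\mu\in[\beta,1-\beta]$ and $t\ge C\ln K$, collision sensing therefore improves the exponent by a factor of order $K/\ln K$ at full load. It improves it by only a constant factor when $K-M\ge K/\ln M$.

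### 5.1. Consequences for other models

**Corollary 5.2.** *Let $n\ge2$ and $0<\delta\le1/4$.*

*(a) Consider an IBLT with $m$ cells over a universe of at least $n^2/\delta$ keys. Each key is mapped to a set of cells by a random function with an arbitrary distribution. If peeling lists each fixed set of $n$ keys with probability at least $1-\delta$, then*
$$m\ge\max\Big\{n,\ \tfrac1{14}\lfloor\log_2n\rfloor\ln\tfrac1{2\delta}\Big\}.$$

*(b) Let anonymous stations start together on one channel without collision detection. Suppose that, for every number of stations up to $n$, a protocol produces a lone transmission within $t$ steps with probability at least $1-\delta$. Then $t\ge\frac1{14}\lfloor\log_2n\rfloor\ln\frac1\delta$.*

*(c) Consider a single-pull no-sensing bandit with a fixed number $K_0\ge2$ of arms, where a known arm has mean 1. Let $n$ anonymous players start together and try to choose distinct names in $\{1,\dots,n\}$. As $t\to\infty$, the optimal error exponent per step lies between $c/\ln n$ and $CK_0/\ln n$.*

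The proof is in Appendix D. By (a), on such universes the stacked IBLT uses the optimal number of cells up to a constant factor, whenever $\delta$ is small and $\log(1/\delta)$ is at most polynomial in $n$.

## 6. Discussion

At constant load, with means bounded away from zero, collisions can be resolved with a failure probability that is exponentially small in the number of players. Doing so requires $\Omega(\log M)$ steps and subsets that change over time. At full load, with a common mean bounded away from one, it requires $\Omega(M)$ steps.

The results have several limitations. They concern the separation of the players, and we make no claim about learning the best arms or about regret. The constants are not optimized. When the load tends to one and $t<C\ln K$, our lower bounds on the failure probability still hold, but we do not match them. The protocol of Theorem 5.1 communicates through collisions at loads above one half.

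Finally, the last players to settle pull many arms, and this cannot be avoided. With at most $D$ pulls per step, a player that sees only zeros has at most $(K+1)^{Dt+1}$ possible behaviors. Two players with the same such behavior collide forever, so the exponent is at most $(Dt+1)\ln(K+1)$.

## References

Alon, N., Bar-Noy, A., Linial, N., and Peleg, D. (1991). A lower bound for radio broadcast. *Journal of Computer and System Sciences*, 43(2).

Belazzougui, D., Kucherov, G., and Walzer, S. (2024). Better space-time-robustness trade-offs for set reconciliation. In *ICALP*.

Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. (1978). Exact and approximate membership testers. In *STOC*.

Farach-Colton, M., Fernandes, R. J., and Mosteiro, M. A. (2006). Lower bounds for clear transmissions in radio networks. In *LATIN*.

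Fleischhacker, N., Larsen, K. G., Obremski, M., and Simkin, M. (2023). Invertible Bloom lookup tables with less memory and randomness. arXiv:2306.07583.

Goodrich, M. T. and Mitzenmacher, M. (2011). Invertible Bloom lookup tables. In *Allerton*.

Huang, W., Combes, R., and Trinh, C. (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. In *COLT*.

Kapralov, M., Nelson, J., Pachocki, J., Wang, Z., Woodruff, D. P., and Yahyazadeh, M. (2017). Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. In *FOCS*.

Komlós, J. and Greenberg, A. G. (1985). An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory*, 31(2).

Lenzen, C. and Wattenhofer, R. (2011). Tight bounds for parallel randomized load balancing. In *STOC*.

Liva, G. (2011). Graph-based analysis and optimization of contention resolution diversity slotted ALOHA. *IEEE Transactions on Communications*, 59(2).

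Luby, M. G., Mitzenmacher, M., and Shokrollahi, M. A. (1998). Analysis of random processes via and-or tree evaluation. In *SODA*.

Lugosi, G. and Mehrabian, A. (2018). Multiplayer bandits without observing collision information. arXiv:1808.08416.

Matias, Y. and Vishkin, U. (1991). Converting high probability into nearly-constant time, with applications to parallel hashing. In *STOC*.

Newport, C. (2014). Radio network lower bounds made easy. arXiv:1405.7300.

Nisioti, E., Thomos, N., Bellalta, B., and Jonsson, A. Collision resolution in multi-player bandits without observing collision information. Manuscript.

Rosenski, J., Shamir, O., and Szlak, L. (2016). Multi-player bandits: A musical chairs approach. In *ICML*.

Szegedy, B. (2014). An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.

Zhang, R., Combes, R., and Yang, S. (2026). Symmetry breaking over multiway channels. arXiv:2611.09466.

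## A. Useful Properties of Random Unions

We write $[n]=\{1,\dots,n\}$. Entropies are in nats, and $h$ is the binary entropy function. We use the following standard facts.

- **(F1)** Two independent copies of $X$ agree with probability at least $e^{-H(X)}$.
- **(F2)** If $\mathbb Q(\mathcal E)=1$, then $\mathbb P(\mathcal E)\ge e^{-D(\mathbb Q\|\mathbb P)}$.
- **(F3)** If $X_1,\dots,X_R$ are independent, then $\sum_iI(X_i;W)\le I(X_1,\dots,X_R;W)$.
- **(F4)** A binomial variable with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$.
- **(F5)** For real $0<n\le m$, the set $[m]$ has at most $(em/n)^n$ subsets of size at most $n$.

**Lemma A.1.** *For every $z\in[0,1]$, we have $\sum_{j\ge0}h(z^{2^j})\le14$.*

*Proof.* The cases $z\in\{0,1\}$ are trivial. Both $q\ln\frac1q$ and $(1-q)\ln\frac1{1-q}$ are at most $\sqrt q$. By the symmetry of $h$, for $x>0$,

$$h(e^{-x})\le2\sqrt{\min\{1-e^{-x},e^{-x}\}}\le2\sqrt{\min\{x,1/x\}}.$$

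Take $x=2^j\ln(1/z)$. The terms with $x\le1$ and those with $x>1$ are bounded by two geometric series, each with sum at most $2/(1-2^{-1/2})<7$. □

**Lemma A.2.** *Fix any distribution on subsets of $[m]$, and let $M\ge2$. There is an integer $1\le n\le M/2$ such that two independent groups of $n$ independent subsets have the same union with probability at least $\exp(-14m/\lfloor\log_2M\rfloor)$.*

*Proof.* Let $p_i$ be the probability that a subset contains $i$. The union of $n$ subsets has entropy at most $\sum_ih((1-p_i)^n)$. By Lemma A.1, the average of this bound over $n=2^j$, $0\le j<\lfloor\log_2M\rfloor$, is at most $14m/\lfloor\log_2M\rfloor$. Choose the best such $n$ and apply (F1). □

## B. Analysis of the lower bounds

Fix a protocol. Call a player *silent* as long as it has observed only zeros. A silent player with seed $\omega$ pulls a set $A_\tau(\omega)$ at step $\tau$. If it is still silent after step $t$, it commits to an arm $f(\omega)$.

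**Lemma B.1.** *Give each player $m$ in some set a level $d(m)\in\{0,\dots,t\}$. Suppose that, for each such $m$ and each $1\le\tau\le d(m)$, every arm of $A_\tau(\omega_m)$ that is available at step $\tau$ lies in $A_\tau(\omega_{m'})$ for some $m'\ne m$ with $d(m')\ge\tau-1$. Then each $m$ is silent through step $d(m)$, whatever the players outside the set do.*

*Proof.* We use induction on $\tau$. Players of level at least $\tau-1$ are silent before step $\tau$, so they pull their sets $A_\tau$. Every pull of a player of level at least $\tau$ therefore meets an unavailable arm or a collision. □

### B.1. Proof of Theorem 4.1

We bound from below the probability that $2s$ players end both silent and unresolved. We do so through Lemma B.1, so the bound remains valid when additional players are present and behave arbitrarily.

Condition on the sets $Y_1,\dots,Y_t$ of available arms. For a tuple $B$ of at least $s$ seeds, let

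$$U_\tau(B)=Y_\tau\cap\bigcup_{\omega\in B}A_\tau(\omega)\qquad(1\le\tau\le t),$$

and let $U_{t+1}(B)$ be the set of values of $f$ on the first $s$ seeds of $B$. Put $p_{\tau k}=\nu(k\in A_\tau)$. If $B$ consists of $n$ independent seeds, subadditivity of entropy and (F5) give

$$H(U_\tau(B))\le H_\tau(n):=\sum_{k\in Y_\tau}h\big((1-p_{\tau k})^n\big),\qquad H(U_{t+1}(B))\le v:=s\ln\frac{eK}s.$$

Let $\hat S=\frac1t\sum_\tau|Y_\tau|$. By Lemma A.1, for any positive integers $m_1,\dots,m_t$,

$$\sum_{j\ge0}\sum_{\tau=1}^tH_\tau(2^jm_\tau)\le14\,t\hat S.\tag{1}$$

Write $\rho=N^{1/t}$. We show that the conditional probability of the event is at least $\exp(-168\hat S/(\rho-1)-v)$. Since $\mathbb E\hat S=S$, Jensen's inequality then proves the theorem.

**Case $\rho<4$.** By (1), some $n=s2^j$ with $0\le j<\lfloor\log_2N\rfloor$ satisfies

$$\sum_{\tau=1}^tH_\tau(n)\le\frac{14t\hat S}{\lfloor\log_2N\rfloor}\le\frac{28\hat S}{\log_2\rho}\le\frac{42\hat S}{\rho-1}.$$

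The last step uses $\log_2\rho\ge\frac23(\rho-1)$ on $[1,4]$. As $2n\le M$, we can take two disjoint groups of $n$ players. By (F1), they have the same vector $(U_1,\dots,U_{t+1})$ with probability at least $\exp(-42\hat S/(\rho-1)-v)$. On this event, Lemma B.1 applies with all levels equal to $t$. Each of the first $s$ players in either group then commits to the same arm as a player in the other group.

**Case $\rho\ge4$.** Let $R=\lfloor\rho/2\rfloor\ge2$, so that $R-1\ge\rho/6$. By (1), we can choose $j\in\{0,\dots,t-1\}$ such that the sizes

$$n_\tau=s2^jR^{t+1-\tau}\quad(1\le\tau\le t),\qquad n_{t+1}=n_{t+2}=s$$

satisfy $\sum_{\tau\le t}H_\tau(n_\tau)\le14\hat S$. Their sum is at most

$$s2^j(2+R+\dots+R^t)\le s2^{j+1}R^t\le s(2R)^t\le M.$$

We can therefore fix disjoint groups of players with these sizes. Let $G_1,\dots,G_{t+2}$ be their tuples of seeds, and let $\mathbb P$ be their true product law.

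*The coupling.* Consider an auxiliary sequence of $n_1$ independent seeds. Let $B_\tau$ consist of its first $n_\tau$ seeds, so that these tuples are nested and $B_{t+2}=B_{t+1}$. Put $W_\tau=U_\tau(B_\tau)$ for $\tau\le t+1$.

Define a second law $\mathbb Q$ for the groups by drawing them in order. Draw $G_\tau$ from the conditional law of $B_\tau$ given $W_{<\tau}=w_{<\tau}$, and then, if $\tau\le t+1$, set $w_\tau=U_\tau(G_\tau)$. By induction, $(w_{<\tau},G_\tau)$ has the same law as $(W_{<\tau},B_\tau)$. In particular, all these conditional laws are well defined.

Since the tuples $B_\tau$ are nested, we have $\mathbb Q$-almost surely

$$U_\sigma(G_\tau)\subseteq U_\sigma(G_\sigma)\quad(\sigma<\tau,\ \sigma\le t),\qquad U_{t+1}(G_{t+2})=U_{t+1}(G_{t+1}).\tag{2}$$

On the event (2), Lemma B.1 applies with level $\min\{\tau-1,t\}$ for group $\tau$. The $2s$ players of the last two groups therefore end silent and unresolved.

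*The cost of the coupling.* The chain rule for relative entropy gives

$$D(\mathbb Q\|\mathbb P)=\sum_{\tau=1}^{t+2}I_\tau,\qquad I_\tau:=I(B_\tau;W_{<\tau}),\qquad I_1=0.$$

For $\tau\le t$, the vector $W_{\le\tau}$ is unchanged by permutations of the seeds in $B_\tau$. Moreover, $B_\tau$ contains $R$ disjoint blocks of $n_{\tau+1}$ seeds. These blocks are independent, and each has the same joint law with $W_{\le\tau}$ as $B_{\tau+1}$. By (F3),

$$R\,I_{\tau+1}\le I(B_\tau;W_{\le\tau})\le I_\tau+H(W_\tau)\le I_\tau+H_\tau(n_\tau).$$

Summing over $\tau\le t$ gives $(R-1)\sum_{\tau\le t+1}I_\tau\le14\hat S$. Also, $I_{t+2}\le I_{t+1}+H(W_{t+1})\le I_{t+1}+v$. Hence

$$D(\mathbb Q\|\mathbb P)\le\frac{28\hat S}{R-1}+v\le\frac{168\hat S}\rho+v.$$

Applying (F2) to the event (2) completes the proof. □

### B.2. Proof of Theorem 4.2(a) and (b)

We reveal information about the seeds gradually, and reveal nothing about availabilities. A *pool* is a set of players that are known to be silent and whose seeds are i.i.d. given the revealed information.

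**Lemma B.2.** *Let $x\ge1$ and $x'=2^{7x}$. Suppose that before some step there is a pool of size $n\ge\max\{2,K/x\}$. Except with probability $2e^{-K/(4x')}$, there is a pool of size at least $K/x'$ after that step, all of whose pulls in that step collide.*

*Proof.* Let $\nu'$ be the conditional law of a seed in the pool, and let $A$ be the set that it pulls. Reveal the first $\lceil n/2\rceil$ seeds of the pool, and let $U$ be the union of their sets.

Put $q(u)=\nu'(A\subseteq u)$ and $\theta=2^{-4K/n}$. Since $\mathbb P(U=u)\le q(u)^{n/2}$ for each $u\subseteq[K]$,

$$\mathbb P(q(U)<\theta)\le2^K\theta^{n/2}=2^{-K}.$$

At least $n/3$ players of the pool remain. For each of them, reveal only whether $A\subseteq U$. Those for which this holds form a pool with law $\nu'(\cdot\mid A\subseteq U)$. If $q(U)\ge\theta$, then by (F4) their number is at least $n\theta/6$, except with probability $e^{-n\theta/24}$. Finally, $n\theta/6\ge K/(6x2^{4x})\ge K/x'$. □

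We first note that, for every $r\ge1$,

$$1\le v\le2\sqrt{sK}\le2K/\sqrt N\le2\Phi(r+1).\tag{3}$$

If $t_0\le6$, then (a) is empty and (b) follows from Theorem 4.1 and (3). Assume from now on that $u:=t_0-6\ge1$. Then $N>2^{65536}$.

Let $x_0=K/M$ and $x_{i+1}=2^{7x_i}$. We have $14x_{i+1}\le2^{14x_i}$ and $\log^*(14x_0)\le\log^*x_0+3$. Therefore $\log^*(14x_{u+1})\le\log^*N-2$, which implies $x_{u+1}\le\log_2N$.

Start with the pool of all players and apply Lemma B.2 at most $u+1$ times. Since $K\ge N$, the total probability of an exception is at most $2(u+1)e^{-N/(4\log_2N)}\le1/2$. Otherwise, every pool has at least $sN'$ players, where $N'=N/\log_2N\ge2$.

For (a), apply the lemma to the $t\le u$ steps, and then once more with $A=\{f(\omega)\}$. All players in the last pool are unresolved.

For (b), write $t=u+r$ with $r\ge1$. Apply the result of Appendix B.1 to the pool left after step $u$, with its conditional law of seeds, and to the last $r$ steps. This gives

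$$E_s(t)\le\ln2+v+\frac{168K}{(N')^{1/r}-1}.\tag{4}$$

It remains to compare $N'$ with $N$. Put $\kappa=\ln\log_2N$, $x=\ln N/(r+1)$ and $y=(\ln N-\kappa)/r$. Then $y\ge x/2$. If $y<x$, then $r+1>\ln N/\kappa$, and so $x-y\le\kappa/r\le2\kappa^2/\ln N\le1$. Thus $y\ge\max\{x/2,x-1\}$.

Considering $x\le2$ and $x\ge2$ separately gives $e^y-1\ge(e^x-1)/4$. By (3) and (4), $E_s(t)\le676\,\Phi(r+1)$. Since $r+1=t-t_0+7$, this proves (b). □

### B.3. The converse in Theorem 5.1

Write $g=K-M+1$.

**Lemma B.3.** *If all means equal $\mu<1$, then $E_1(t)\le4g\lambda t+2\ln K$ for every $t\ge1$.*

*Proof.* Run the given protocol with $K+1$ players. Let $\mathcal R$ be an independent, uniformly random set of $M$ of them. Consider a second run with only the players in $\mathcal R$, using the same seeds and availabilities. The second run has the law of the true game.

Condition on the transcript of the first run, meaning all seeds and all observations. Call a slot *crowded* if at least two players pull it in that run. The event that a given transcript occurs depends only on the seeds and on the availabilities of the slots that have exactly one puller in that transcript. Hence the crowded slots are still independently available with probability $\mu$.

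By the pigeonhole principle, the transcript determines a pair of players that commit to the same arm. This pair lies in $\mathcal R$ with probability $M(M-1)/(K(K+1))\ge K^{-2}$. Condition also on this event. Each other player is then outside $\mathcal R$ with probability $g/(K-1)$.

Call a crowded slot *critical* if exactly one of its pullers is in $\mathcal R$. This requires one of its first two pullers to be outside $\mathcal R$. The expected number of critical slots is thus at most $2gKt/(K-1)\le4gt$. By Jensen's inequality, all critical slots are unavailable with probability at least $e^{-4g\lambda t}$.

In that case, induction on the steps shows that each player of $\mathcal R$ has the same observations in both runs. The pair therefore also collides in the second run. □

Since $M^{1/t}-1\ge(\ln M)/t$, Theorem 4.1 gives $E_1(t)\le168Kt/\ln M+\ln(eK)$. As $\Gamma\ge\beta$ and $t\ge\ln K$, the additive terms in both bounds are $O(t\Gamma)$. Hence $E_1(t)\le Ct\Gamma$. □

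## C. Analysis of the protocols

### C.1. Proof of Theorem 4.2(c) and (d)

Call a player *unsettled* if it holds no arm. Held arms are distinct, because a holder blocks its arm. The means of the arms that nobody holds sum to at least $F\ge\beta^2K$.

**Lemma C.1.** *Consider a stage of length $b'$ with pull probability $1/(2n)$, where $n>1/2$, that starts with at most $n$ unsettled players. Let $R\ge2$ and assume that $b'F/(8n)\ge\ln(eR)$. Then at least $n/R$ players remain unsettled with probability at most $\exp(-b'F/(8R))$.*

*Proof.* Let $w=\lceil n/R\rceil$. There are at most $(eR)^w$ sets of $w$ initially unsettled players. Fix one such set.

In any step in which its members are all unsettled, a given free arm is pulled by one of them and by nobody else with probability at least $w/(4n)$. These events are independent across arms. So none of the $w$ players settles in that step with probability at most $e^{-Fw/(4n)}$. A union bound gives

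$$(eR)^we^{-b'Fw/(4n)}\le e^{-b'Fw/(8n)}\le e^{-b'F/(8R)}.\qquad\square$$

*Failure probability of Algorithm 1.* Each stage has length $b'\ge\max\{1,2/z\}$, and $\ln(eR)\le\max\{2,z\}$. So Lemma C.1 applies to each stage, provided that the earlier ones succeed.

There are at most $J$ stages. If all succeed, fewer than $s/2$ players end unsettled. Each of them collides with at most one holder, so fewer than $s$ players are unresolved. The failure probability is thus at most $J\exp(-bF/(8R^*))$.

Let $\rho=N^{1/r}$. If $\rho\ge2$, then $b/R^*\ge1/(2(\rho-1))$. If $\rho<2$, then $b\ge r/(2J)$ and $J\le3\log_2N$ give $b/R^*\ge1/(18(\rho-1))$. In both cases the failure probability is at most $Je^{-c\Phi(r)}$.

For $r\ge2$, we have $N^{1/r}-1\le\sqrt N\ln N/r$. Since $K\ge N$, it follows that $\Phi(r)\ge r\sqrt N/\ln N\ge c\,r\ln J$. The factor $J$ can therefore be absorbed in the exponent once $r$ exceeds a constant $r_0$.

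*Duration.* Initially $z\ge\beta^2K/(8M)$, and $z$ at least doubles in each stage. The terms $\lfloor2/z\rfloor$ therefore add up to at most $32/\beta^2$. We count the remaining steps in two cases.

If $\rho<2$, there are $J\le r+1$ stages, which take $bJ\le r+1$ steps.

If $\rho\ge2$, then $b=1$ and at most $r+1$ stages have $R=R^*$. The stages with $R<R^*$ come first, and they satisfy $z<1+\ln N\le N$. After $C$ stages we have $z\ge2K/M$. From then on, each such stage replaces $z$ by $ze^{z-1}\ge2^z$, which increases $\log^*z$ by at least one. So there are at most $t_0+C$ such stages.

The duration is thus at most $t_0+r+C$. Running the algorithm with $r+r_0$ in place of $r$, and taking $C$ to be an integer, proves (c).

*Part (d).* Let $s=1$ and $\rho=M^{1/t}$. The assumption on $K$ ensures that $F/(8M)\ge2\ln(eM)$. If $\rho\ge2$, use $t$ stages of ratio $R=\rho$ and length $b'=1$. Otherwise, use $J'=\lceil\log_2M\rceil\le t$ stages of ratio $R=2$ and length $b'=\lfloor t/J'\rfloor$.

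Since $R\le M$, Lemma C.1 applies. If all stages succeed, fewer than one player is unsettled. The exponent $b'F/(8R)$ is at least $c\Phi(t)$, as above. It is also at least $2\ln(eM)$, so the union bound over at most $M$ stages costs at most half of it.

The converse follows from Theorem 4.1, because $\ln(eK)\le\ln(eM)+K/M\le2K/M\le2\Phi(t)$. □

### C.2. Proof of Theorem 4.3

A *stopping set* is a nonempty set of players such that no arm lies in exactly one of their subsets. Its members never observe a reward. Two disjoint groups with the same union form a stopping set, so Lemma A.2 proves the first claim.

If there is no stopping set, then as long as unsettled players remain, some arm is pulled by exactly one of them. Nobody holds that arm, because this player has pulled it from the start. Since all means are positive, all players eventually settle almost surely. It therefore suffices to make stopping sets unlikely.

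Let $J=\lfloor\log_2M\rfloor+1$ and $n_j=M2^{-j}$ for $0\le j<J$. Take disjoint blocks of arms, where block $j$ has size

$$K_j=\lceil8n_j\ln(e2^j)\rceil+\lfloor K/(2J)\rfloor.$$

These sizes sum to at most $29M+K/2\le K$. A player includes each arm of block $j$ independently with probability $1/(2n_j)$.

The size of any nonempty set of players lies in $(n_j/2,n_j]$ for some $j$. Each arm of block $j$ belongs to exactly one of their subsets with probability at least $1/8$. By (F5), a stopping set exists with probability at most

$$\sum_j(e2^j)^{n_j}e^{-K_j/8}\le Je^{-\lfloor K/(2J)\rfloor/8}.$$

For $K\ge CM$, this is at most $e^{-cK/\ln M}$. □

### C.3. Achievability in Theorem 5.1

First let $M\le K/2$. Apply Theorem 4.2(c) with $s=1$ and parameter $\min\{\beta,1/2\}$. For $t$ at least a large multiple of $\ln K$, the argument $r$ of $\Phi$ satisfies $r\ge t/2\ge\ln M$. Then $M^{1/r}-1\le2\ln M/r$, and so

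$$E_1(t)\ge cKt/\ln M.\tag{5}$$

Now let $M>K/2$. Let $V=2^\ell$ satisfy $2K\le V<4K$, so that $V/8<M\le V/2$. Group the steps into *frames* of four, and use $V$ slots of each frame as virtual arms. A frame is then one step of the same game with $V$ arms.

Let $b=\lfloor t/(44\ell)\rfloor$. By the assumption on $t$, we may take $b$ to exceed any constant depending on $\beta$. The protocol has four phases, and we analyze each stage assuming that the earlier ones succeeded.

**Phase 1: tickets.** Apply (5) to the $V$ virtual arms for $b\ell$ frames. Except with probability $e^{-cbV}$, the players obtain distinct elements of $[V]$, which we call tickets.

**Phase 2: election.** There is a stage of $b$ frames for each $n=V,V/2,\dots,2$. It starts with at least $n/8$ contenders that have distinct labels in $[n]$. Its goal is to leave at least $n/16$ contenders with distinct labels in $[n/2]$, which we call seats. Initially all players contend, labelled by their tickets.

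Fix maps $\varphi_1,\dots,\varphi_b:[n/2]\to[n]$ with the following property. For all $\mathcal A\subseteq[n]$ and $\mathcal B\subseteq[n/2]$ with $|\mathcal A|\ge n/16$ and $|\mathcal B|\ge n/4$,

$$\#\{(i,j):j\in\mathcal B,\ \varphi_i(j)\in\mathcal A\}\ge bn/128.\tag{6}$$

Such maps exist, since by (F4) uniformly random maps violate the property with probability at most $4^ne^{-bn/512}<1$.

Assign $2V/n$ virtual arms to each seat. In frame $i$, the arms of seat $j$ are pulled by its holder, if it has one. They are also pulled by the contender labelled $\varphi_i(j)$, if that contender exists and has no seat. A contender without a seat that observes a 1 takes one corresponding seat. No seat can get two holders.

Suppose that fewer than $n/16$ seats are taken in the end. Then (6) applies to the set $\mathcal A$ of labels of contenders without a seat and the set $\mathcal B$ of free seats. The pairs counted there correspond to at least $bV/64$ slots, and all of these were unavailable. By a union bound over $(\mathcal A,\mathcal B)$, this has probability at most $4^ne^{-\beta bV/64}\le e^{-cbV}$.

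After the last stage exactly one contender remains, and it becomes the leader.

**Phase 3: discarding tickets.** For $b\ell$ frames, the leader pulls all virtual arms, and every other player pulls the virtual arm of its ticket. The leader discards each ticket, other than its own, on which it observes a 1. Tickets in use are never discarded.

More than $K$ tickets remain only if $g=K-M+1$ unused tickets were unavailable in every frame. This has probability at most

$$V^ge^{-g\lambda b\ell}\le e^{-g\lambda b\ell/2}.$$

Otherwise, the leader chooses an injection $\pi$ from the remaining tickets to $[K]$.

**Phase 4: delivery.** The remaining tickets, except the leader's, are *open* until the leader closes them. Every other player keeps a list of candidate arms, initially $[K]$, and is *waiting* while its list has more than one element.

There is a stage for each $n=V,V/2,\dots,1$. It starts with at most $n$ open tickets, and its goal is to leave at most $n/2$. It has two halves of $b_n=b\lceil n\ell/V\rceil$ frames each.

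We use shared randomness, which can be fixed afterwards as noted in Section 3. Independently for each slot $\sigma$, draw a set $D_\sigma$ that contains each ticket independently with probability $1/(2n)$. Also draw an independent, uniformly random subset $Z_\sigma$ of $[K]$. A waiting player pulls $\sigma$ exactly when its ticket is in $D_\sigma$, and the other non-leaders idle.

- In the first half, the leader pulls $\sigma$ if some open $a\in D_\sigma$ has $\pi(a)\in Z_\sigma$. A waiting player that observes a 1 on $\sigma$ deletes $Z_\sigma$ from its list.
- In the second half, the leader pulls every slot. When it observes a 1 on $\sigma$, it closes all tickets in $D_\sigma$.

The ticket of a waiting player is never closed, because that player blocks every slot that could close it. Consequently, the holder of ticket $a$ never deletes $\pi(a)$, because the leader blocks every slot that could delete it.

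Call $\sigma$ *clean for $a$* if $a$ is the only member of $D_\sigma$ that was open at the start of the stage. For each such open ticket, this has probability at least $1/(4n)$, and these events are disjoint for different tickets. If the stage fails, one of two events occurs.

(i) More than $n/4$ players are still waiting after the first half. Each of their tickets $a$ then has a surviving candidate $k_a\ne\pi(a)$. There are at most $K^n$ choices of these tickets and candidates. For a fixed choice, each slot independently has probability at least $\beta/64$ of being available and clean for one of these tickets $a$, with $k_a\in Z_\sigma$ and $\pi(a)\notin Z_\sigma$. Such a slot would delete $k_a$. So (i) has probability at most $K^ne^{-\beta b_nV/64}$.

(ii) More than $n/4$ tickets have no waiting holder after the first half, but remain open. Any available slot of the second half that is clean for one of them would close it. So (ii) has probability at most $2^ne^{-\beta b_nV/16}$.

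Since $b_nV\ge b\max\{n\ell,V\}$ and $K^n\le e^{n\ell}$, both probabilities are at most $e^{-cbV}$. After the last stage no ticket is open, so nobody is waiting. Every player knows the image of its ticket under $\pi$ and commits to it.

**Totals.** We have $\sum_nb_n\le b(3\ell+1)$. The four phases thus take at most $11b\ell$ frames, which is at most $t$ steps. The failure probability is at most

$$(3\ell+3)e^{-cbV}+e^{-g\lambda b\ell/2}.$$

Here $b\ell\ge t/88$ and $\ell\le C\ln M$. Since $b$ is large and $\Gamma\ge\beta$, the sum is at most $e^{-ct\Gamma}$. □

## D. Proof of Corollary 5.2

(a) Each peeled key empties a different cell, so $m\ge n$. Now draw $n$ keys independently and uniformly from the universe. Given the hash function, their sets of cells are i.i.d. By Lemma A.2, they contain a stopping set with probability at least $\exp(-14m/\lfloor\log_2n\rfloor)$. On that event, either two keys coincide or peeling fails. Each of these has probability at most $\delta$.

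(b) Until the first lone transmission, a station receives no information, so its seed determines a subset of $[t]$ in which it transmits. If two groups make up all the stations and have the same union of subsets, no lone transmission occurs. Apply Lemma A.2 with $m=t$.

(c) Associate with each seed the set of slots that it pulls while silent, together with the name that it then chooses. This is a subset of a set of size $K_0t+n$. If two groups have the same union, their players stay silent and two names coincide. By Lemma A.2, the failure probability is at least $\exp(-14(K_0t+n)/\lfloor\log_2n\rfloor)$.

Conversely, $n$ single-pull steps simulate one multi-pull step on $n$ arms of mean 1. In the $k$-th of these steps, a player pulls the arm of mean 1 if it wants virtual arm $k$, and pulls a fixed other arm otherwise. Theorem 5.1, with $K=M=n$ and $\mu=1$, gives an exponent of at least $cn/\ln n$ per simulated step. This is $c/\ln n$ per single-pull step. □
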